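# GENERALIZATION (AND OVERFITTING) FROM A SINGLE ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The central theorem of the Storage, Compression, and Targets (SCT) framework states that compression acquires strong latent features before it fits noise, and it computes the risk in both phases. Its proof imports the Baik–Ben Arous–Péché (BBP) transition, the eigenvector overlap formula and an anisotropic resolvent law. We prove the full theorem without these results and without assuming the Marchenko–Pastur law. Rotating a feature direction into a noise direction gives a linear recursion for spectral moments. This recursion determines the noise bulk and the location of each outlier. The overlap of an outlier with its feature is the mass that the bulk leaves over. The only random matrix input is the classical bound on the extreme singular values of a standard Gaussian matrix.

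## 1 INTRODUCTION

A layer trained on noisy data can generalize before it overfits. *Learning (and Forgetting) as Storage and Compression* (Anonymous, 2027), hereafter the SCT paper, explains this through the spectrum of the input covariance. Its main result on learning is Theorem 2.3, stated formally as Theorem B.6, and that is the theorem we reprove. Almost all of its difficulty lies in Lemma B.5, which is obtained by citing the BBP transition and overlap formula (Baik et al., 2005; Baik & Silverstein, 2006; Paul, 2007) and a deterministic equivalent for the resolvent (Bai et al., 2007; Knowles & Yin, 2017).

Three shorter routes to these facts are known. The most direct takes a Schur complement or determinant (Paul, 2007; Benaych-Georges & Nadakuditi, 2011; Johnstone & Yang, 2018). Starting from the Marchenko–Pastur law and its edges, it locates the roots of a random secular equation and computes overlaps from a squared resolvent. Noiry (2019) instead reads outliers as atoms of the spectral measure in a feature direction, and finds that measure by inverting a resolvent limit. Finally, Gaussian matrices can be bidiagonalized, in blocks when there are several features, after which one analyzes a limiting Jacobi operator (Bloemendal & Virág, 2013; 2016; Ding & Trogdon, 2021).

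We adopt Noiry's viewpoint but find the measure differently. The density of the Marchenko–Pastur law with respect to it is known to be affine. This is visible in the formulas of Ledoit & Péché (2011) and Noiry (2019), and it is central to Lecoiu et al. (2026), who also compute the risk of spectral filters (see also Stark et al., 2026). In these works the affine relation is the outcome of a resolvent calculation. We obtain it first, by symmetry, and deduce everything else from it.

Two further ideas are borrowed. Differentiating along a group action is a standard source of matrix identities (Pastur & Vasilchuk, 2000), and Benaych-Georges (2022) uses a related Gaussian integration by parts to derive the Ledoit–Péché formula. Finding an overlap as leftover mass is the condensation argument for the spherical model (Kosterlitz et al., 1976). None of the limiting formulas below is new. To our knowledge, their derivation is.

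The proof makes three simplifications:

- One linear recursion gives the spectral measures of all feature and noise directions, including the Marchenko–Pastur law.
- One definite integral gives the BBP threshold and the overlap, with no separate argument at or below the threshold.
- One dimension count gives the exact number of outliers, for any fixed number of features and with ties allowed.

## 2 COMPRESSION IN THE SPIKED MODEL

### 2.1 The Model and Its Gains

**Assumption 2.1 (Spiked model).** The columns of $X\in\mathbb R^{n\times P}$ are independent $\mathcal N(0,\Sigma)$ vectors, where
$$\Sigma=\sigma^2\Big(\mathbb I+\sum_{h\le r}\rho_hu_hu_h^\top\Big),\qquad \rho_1\ge\dots\ge\rho_r>0,$$
and $U=[u_1,\dots,u_r]$ has orthonormal columns. The targets, collected in $Y$, are $y=W^*x+\xi$, with $W^*=\sum_hw_hu_h^\top$ and independent noise $\xi\sim\mathcal N(0,\Sigma_\xi)$. The parameters $r,\sigma,\rho_h,w_h,\Sigma_\xi$ stay fixed as $n\to\infty$ with $n/P\to\gamma\in(0,\infty)\setminus\{1\}$.

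Put $C=XX^\top/P$ and $C_{yx}=YX^\top/P$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$, with orthonormal eigenvectors $\hat u_j$. As in the SCT paper, the step $\eta>0$ is assumed to satisfy $\eta\lambda_1<1$. With $\Omega=\mathbb I-\eta C$, the dynamics is $W_{t+1}=\eta C_{yx}+W_t\Omega$, started at $W_0=0$. Since $\widehat W=C_{yx}C^+$ is a fixed point,
$$W_t=\widehat W\kappa_t,\qquad \kappa_t=\mathbb I-\Omega^t=k_t(C),\qquad k_t(\lambda)=1-(1-\eta\lambda)_+^t .$$
Equivalently, $W_t$ results from compression alone, that is, from multiplying $\widehat W(\Omega^{-t}-\mathbb I)$ by $\Omega^t$.

A *gain* is a continuous $s:[0,\infty)\to[0,1]$ with $s(0)=0$, for instance $k_t$. Its risk on a fresh pair is $\mathcal R(s)=\mathbb E[\|\widehat Ws(C)x-y\|^2\mid X]$.

### 2.2 The Feature Phase and the Sample Phase

Let $\lambda_\pm=\sigma^2(1\pm\sqrt\gamma)^2$ and define
$$\mu_{\rm MP}(d\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\sigma^2\lambda}\mathbf 1_{[\lambda_-,\lambda_+]}\,d\lambda+(1-1/\gamma)_+\,\delta_0 .$$
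For each feature, set
$$\hat\lambda_h=\sigma^2(1+\rho_h)\Big(1+\frac\gamma{\rho_h}\Big),\qquad q_h=\frac{(\rho_h-\gamma/\rho_h)_+}{\rho_h+\gamma},\qquad \pi_h=\frac{(\gamma-1)_+}{\rho_h+\gamma},$$
$$\mu_h=\nu_h+q_h\delta_{\hat\lambda_h},\qquad \nu_h(d\lambda)=\frac{\sigma^2\gamma(1+\rho_h)}{\rho_h(\hat\lambda_h-\lambda)}\,\mu_{\rm MP}(d\lambda),\qquad \langle g\rangle_h=\int g\,d\mu_h. \tag{1}$$
The SCT paper defines $\mu_h$ as the limiting spectral measure of $u_h$, and Prop. 3.3 shows that the two definitions agree. Feature $h$ is *supercritical* if $\rho_h>\sqrt\gamma$ and *subcritical* otherwise. Let $r_+$ count the supercritical features.

**Theorem 2.2 (Theorem B.6 of the SCT paper).** *Under Assumption 2.1, the following hold almost surely.*

*(a) Localization. Fix $t\ge1$ and $h\le r$. The $h$-th eigenvalue of $\kappa_t$ has a limit above $k_t(\lambda_+)$ iff $h$ is supercritical. The limit is then $k_t(\hat\lambda_h)$, and*
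$$\sum_{j\le r:\ \rho_j=\rho_h}\langle\hat u_j,u_h\rangle^2\to q_h .$$
*All eigenvalues after the first $r_+$ are at most $k_t(\lambda_+)+o(1)$. For the gradient-flow gain $1-e^{-\tau\lambda}$, the maximum over $\tau$ of the limiting gap is*
$$D(R_h)=R_h^{-1/(R_h-1)}(1-R_h^{-1}),\qquad R_h=\hat\lambda_h/\lambda_+,$$
*which tends to $0$ at the threshold. For subcritical $h$, $\limsup u_h^\top\kappa_tu_h\le k_t(\lambda_+)$.*

*(b) Exact risk. For every design and every gain, $\mathcal R(s)=\operatorname{tr}\Sigma_\xi+\mathcal B_n+\mathcal V_n$, where*
$$\mathcal B_n=\operatorname{tr}\big(W^*(\mathbb I-s(C))\Sigma(\mathbb I-s(C))W^{*\top}\big),\qquad \mathcal V_n=\tfrac1P\operatorname{tr}(\Sigma_\xi)\operatorname{tr}\big(\Sigma s(C)^2C^+\big).$$
*These converge to*
$$\mathcal B=\sigma^2\sum_h\|w_h\|^2\big[\langle(1-s)^2\rangle_h+\rho_h\langle1-s\rangle_h^2\big],\qquad \mathcal V=\operatorname{tr}(\Sigma_\xi)\,\sigma^2\gamma\int_{(0,\infty)}\frac{s^2}{\lambda}\,d\mu_{\rm MP}.$$

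*(c) Feature phase. Let $\varepsilon,\delta\in[0,1]$. Suppose $s\le\delta$ on $[0,\lambda_+]$ and $s(\hat\lambda_h)\ge1-\varepsilon$ for $h\le r_+$. Then*
$$(1-\delta)^2\mathcal B_*\le\mathcal B\le\mathcal B_*+\varepsilon\sigma^2\sum_h\|w_h\|^2q_h(1+2\rho_h),\qquad \mathcal V\le\delta^2\mathcal V_\infty,$$
*where*
$$\mathcal B_*=\sigma^2\sum_h\|w_h\|^2\big[(1-q_h)+\rho_h(1-q_h)^2\big],\qquad \mathcal V_\infty=\operatorname{tr}(\Sigma_\xi)\frac{\min(1,\gamma)}{|1-\gamma|}.$$
*If $s(\lambda)\le c\lambda$, as holds for $k_t$ with $c=\eta t$, then also $\mathcal V\le\operatorname{tr}(\Sigma_\xi)\gamma\sigma^4c^2$.*

*(d) Sample phase. As $t\to\infty$, $W_t$ converges to the least-squares solution if $\gamma<1$ and to the minimum-norm interpolator if $\gamma>1$. As $t,n\to\infty$, in either order,*
$$\mathcal R(k_t)\to\operatorname{tr}\Sigma_\xi+\sigma^2\sum_h\|w_h\|^2(\pi_h+\rho_h\pi_h^2)+\mathcal V_\infty .$$

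*(e) Separation of the phases. Let all features be supercritical and $\varepsilon\in(0,1)$. At a time $t$ independent of $\gamma$, the gain $k_t$ satisfies (c), and the limiting excess risk is at most $\mathcal B_*+O(\varepsilon)+\operatorname{tr}(\Sigma_\xi)\gamma\sigma^4(\eta t)^2$. If $\rho_r>1$ and $\gamma\to1$ with a fixed admissible step, this bound stays bounded and the gap $k_t(\hat\lambda_r)-k_t(\lambda_+)$ stays away from zero. The excess risk in (d) is at least $\mathcal V_\infty$, which then diverges if $\Sigma_\xi\ne0$. A subcritical feature, when present, contributes its entire null risk to $\mathcal B_*$.*

Part (e) spells out the closing paragraph of the original statement. For distinct strengths the sum in (a) is the single overlap $\langle\hat u_h,u_h\rangle^2$. For tied strengths the sum is necessary, because the law of $C$ is invariant under rotations of the tied features.

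## 3 THE TRANSITION AS LEFTOVER MASS

We now state the four steps behind the theorem. They are proved in App. A, and App. B substitutes them into the risk. Here and in App. A we rescale and rotate so that $\sigma=1$ and $u_h=e_h$.

### 3.1 One Rotation, One Recursion

Rotating a feature coordinate into a noise coordinate preserves Lebesgue measure and changes the Gaussian density by an explicit factor. To first order in the angle, this gives an exact identity.

**Lemma 3.1 (Rotation identity).** *For $h\le r<j$ and every integer $p\ge0$,*
$$\mathbb E\big[(C^p)_{hh}-(C^p)_{jj}\big]=\frac{P\rho_h}{1+\rho_h}\,\mathbb E\big[C_{hj}(C^p)_{hj}\big]. \tag{2}$$

Summing the right side over $j$ produces $(C^{p+1})_{hh}$. This leads to a recursion for the limiting moments $M_p(\rho)$ in a direction of strength $\rho$:
$$M_0=1,\qquad M_{p+1}(\rho)=(1+\rho)\Big[M_p(\rho)+\gamma\,\frac{M_p(\rho)-M_p(0)}{\rho}\Big]. \tag{3}$$
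A noise direction is a feature of strength zero, and $M_{p+1}(0)$ follows by continuity. The recursion is therefore closed, which is why the Marchenko–Pastur law is not needed as an input.

Write $\mu^\rho,\nu^\rho,\hat\lambda,q$ for the objects of Sec. 2.2 at strength $\rho>0$, and put $\mu^0=\mu_{\rm MP}$. With $a=\gamma(1+\rho)/\rho$ we have $\hat\lambda=1+\rho+a$, so (3) is the moment form of
$$(\hat\lambda-\lambda)\,\mu^\rho(d\lambda)=a\,\mu^0(d\lambda). \tag{4}$$
Dividing by $\hat\lambda-\lambda$ determines $\mu^\rho$ except at the point $\hat\lambda$. Whatever mass is missing must sit there, and the BBP threshold is the strength at which mass starts to go missing.

**Lemma 3.2 (Solution of the recursion).** *The measure $\nu^\rho$ has mass $1-q$, and its atom at zero is $(\gamma-1)_+/(\rho+\gamma)$. Each $\mu^\rho$, $\rho\ge0$, is a probability measure. The moments $M_p(\rho)=\int\lambda^pd\mu^\rho$ satisfy (3) and are continuous at $\rho=0$.*

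**Proposition 3.3 (Spectral limits).** *Almost surely, for all continuous $g:[0,\infty)\to\mathbb R$,*
$$U^\top g(C)U\to\operatorname{diag}\big(\langle g\rangle_1,\dots,\langle g\rangle_r\big),\qquad \tfrac1n\operatorname{tr}g(C)\to\int g\,d\mu_{\rm MP}.$$

### 3.2 From Atoms to Eigenvalues

An atom of $\mu_h$ forces an eigenvalue nearby. There are no further outliers, because a direction nearly orthogonal to all features has sample variance at most $\lambda_++o(1)$.

**Proposition 3.4 (Outliers).** *Almost surely, for $h\le r_+$,*
$$\lambda_h\to\hat\lambda_h>\lambda_+,\qquad \sum_{j\le r:\ \rho_j=\rho_h}\langle\hat u_j,u_h\rangle^2\to q_h .$$
*Moreover, $\lambda_j\to\lambda_+$ for each fixed $j>r_+$, and $\langle\hat u_j,u_h\rangle\to0$ for $j\le r_+<h\le r$.*

## 4 DISCUSSION

Table 1 compares the argument with the Schur-complement route, the most direct complete alternative we know. Both use the extreme singular values of pure noise and a concentration inequality.

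| Quantity needed | Schur complement and resolvent | This proof |
|---|---|---|
| Noise bulk | Marchenko–Pastur theorem, as an input | Case $\rho=0$ of (3) |
| Outlier location | Roots of a random secular equation | Zero of the linear factor in (4) |
| Supercritical overlap | Squared resolvent at a random root | Leftover mass |
| Subcritical overlap | Separate argument at the edge | The same leftover mass |
| Bulk part of $\mu_h$ | Stieltjes inversion and a residue at $0$ | Division in (4) |

Table 1: How each ingredient of Theorem 2.2 is obtained.

The rotation identity uses the Gaussian density, which the theorem assumes. Resolvent methods also reach non-Gaussian data and fluctuations, and we claim nothing about those. The SCT paper's requirements for zero forgetting (its Theorem 3.2) are a separate result with an elementary proof and are not treated here.

## A PROOFS ON THE SPECTRUM

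**Notation and tools.** Write $X=\Sigma^{1/2}Z$, where $Z$ has independent standard Gaussian entries. Unmarked matrix norms are operator norms. We cite two facts, neither of which involves a feature.

1. With probability at least $1-2e^{-z^2/2}$, all $\min(n,P)$ singular values of $Z$ lie between $|\sqrt P-\sqrt n|-z$ and $\sqrt P+\sqrt n+z$ (Davidson & Szarek, 2001, Thm. II.13).
2. Every polynomial $F(Z)$ satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|_{\rm F}^2$ (Boucheron et al., 2013, Thm. 3.20).

The first fact gives $\sup_n\mathbb E\|C\|^p<\infty$ for every $p\ge0$. Also $C\preceq\|Z\|^2\Sigma/P$, and $X^\top X\succeq Z^\top Z$ with equal ranks. Taking $z=n^{1/4}$ and applying Borel–Cantelli, we get almost surely
$$C\preceq(\lambda_++o(1))\,\Sigma,\qquad \min\{\lambda_j:\lambda_j>0\}\ge\lambda_--o(1). \tag{5}$$

### A.1 The Rotation Identity

*Proof of Lemma 3.1.* Let $K=e_je_h^\top-e_he_j^\top$ and replace $X$ by $e^{\theta K}X$. At $\theta=0$, each power $A$ of $C$ has derivative $\dot A=KA-AK$. In particular,
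$$\dot A_{hj}=A_{hh}-A_{jj},\qquad \dot C_{hh}=-2C_{hj},\qquad \dot C_{jj}=2C_{hj},$$
and the other diagonal entries of $C$ do not move. The density of $X$ is $\varphi\propto\exp(-\frac P2\sum_iC_{ii}/\Sigma_{ii})$, so
$$\dot\varphi=-\frac{P\rho_h}{1+\rho_h}\,C_{hj}\,\varphi .$$
Rotations preserve Lebesgue measure, so the substitution does not change $\int(C^p)_{hj}\,\varphi\,dX$. Its derivative therefore vanishes, which is (2). Gaussian decay justifies differentiating under the integral. □

### A.2 The Leftover Mass

For $z\ge2\sqrt\gamma$ and either sign,
$$J(z):=\frac1{2\pi}\int_{-2\sqrt\gamma}^{2\sqrt\gamma}\frac{\sqrt{4\gamma-x^2}}{z\pm x}\,dx=\frac{z-\sqrt{z^2-4\gamma}}2 . \tag{6}$$
To check this, write $4\gamma-x^2=(z^2-x^2)-(z^2-4\gamma)$, substitute $x=2\sqrt\gamma\cos\theta$, and use $\int_0^\pi(z\pm2\sqrt\gamma\cos\theta)^{-1}d\theta=\pi/\sqrt{z^2-4\gamma}$. The endpoint $z=2\sqrt\gamma$ follows by monotone convergence. In particular, $J(b+\gamma/b)=\min(b,\gamma/b)$ for all $b>0$.

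Substituting $\lambda=1+\gamma+x$ shows that $\mu_{\rm MP}$ has mass $J(1+\gamma)/\gamma+(1-1/\gamma)_+=1$. The area of a semicircle and the derivative of (6) give
$$\int\lambda\,d\mu_{\rm MP}=1,\qquad \gamma\int_{(0,\infty)}\frac{d\mu_{\rm MP}}\lambda=-J'(1+\gamma)=\frac{\min(1,\gamma)}{|1-\gamma|}. \tag{7}$$

*Proof of Lemma 3.2.* We have $\hat\lambda=1+\gamma+\rho+\gamma/\rho\ge\lambda_+$, so $\nu^\rho$ is a positive measure. Since $a/\hat\lambda=\gamma/(\rho+\gamma)$, its atom at zero is $(\gamma-1)_+/(\rho+\gamma)$. By partial fractions, its density at $\lambda=1+\gamma+x$ is
$$\frac{\sqrt{4\gamma-x^2}}{2\pi(\rho+\gamma)}\Big(\frac1{1+\gamma+x}+\frac1{\rho+\gamma/\rho-x}\Big).$$
By (6), its total mass is
$$\frac{(\gamma-1)_++\min(1,\gamma)+\min(\rho,\gamma/\rho)}{\rho+\gamma}=\frac{\gamma+\min(\rho,\gamma/\rho)}{\rho+\gamma}=1-q .$$
Equation (4) is immediate from (1), and integrating $\lambda^p$ against it gives (3). As $\rho\downarrow0$, eventually $q=0$, while $a\to\infty$. Hence $d\mu^\rho/d\mu^0=a/(a+1+\rho-\lambda)\to1$ uniformly on $[0,\lambda_+]$, and $M_p(\rho)\to M_p(0)$. □

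### A.3 Convergence of the Spectral Measures

*Proof of Proposition 3.3.* **Expectations.** We show by induction on $p$ that
$$\mathbb E(C^p)_{hh}\to M_p(\rho_h) \tag{8}$$
for every $r$, every $(\rho_1,\dots,\rho_r)\in[0,\infty)^r$ and every $h\le r$. The proof of Lemma 3.1 applies to all such strengths. Appending a zero strength shows that (8) also covers the noise coordinates, which are exchangeable.

The case $p=0$ is trivial. Assume (8) for $p$, and first let $\rho_h>0$. Split $(C^{p+1})_{hh}=\sum_jC_{hj}(C^p)_{hj}$ at $j=r$. In the $r$ terms with $j\le r$, the factor $C_{hj}$ has mean $\Sigma_{hj}$ and variance $O(1/P)$. By Cauchy–Schwarz, replacing it by its mean changes the expectation by $o(1)$. Applying (2) to the other terms gives
$$\mathbb E(C^{p+1})_{hh}=(1+\rho_h)\,\mathbb E(C^p)_{hh}+\frac{n-r}P\,\frac{1+\rho_h}{\rho_h}\,\mathbb E\big[(C^p)_{hh}-(C^p)_{r+1,r+1}\big]+o(1).$$
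By (3), this tends to $M_{p+1}(\rho_h)$.

If $\rho_h=0$, multiply row $h$ of $X$ by $\sqrt{1+\rho}$, which gives that coordinate strength $\rho>0$. The new sample covariance is $C'=TCT$ with $T$ diagonal, and
$$\|C'-C\|\le(\|T\|+1)\|T-\mathbb I\|\,\|C\|=\rho\|C\|.$$
Thus $\mathbb E\|C'^{\,p+1}-C^{p+1}\|=O(\rho)$ uniformly in $n$. Apply the previous case to $C'$ and let $\rho\downarrow0$, using Lemma 3.2. This proves (8).

It follows that $\frac1n\mathbb E\operatorname{tr}C^p\to M_p(0)$. Off-diagonal entries of $C^p$ have mean zero, because changing the sign of a row preserves the law of $X$.

**Almost sure convergence.** Let $F$ be an entry of $C^p$ or $\frac1n\operatorname{tr}C^p$, minus its mean, with $p\ge1$. The product rule gives
$$\|\nabla F\|_{\rm F}\le2p\,\|\Sigma\|^{1/2}\|C\|^{p-1/2}P^{-1/2}.$$
Applying the Poincaré inequality to $F^2$ and to $F$, and then Cauchy–Schwarz,
$$\mathbb EF^4=\operatorname{Var}(F^2)+(\mathbb EF^2)^2\le5\,(\mathbb EF^4)^{1/2}\,(\mathbb E\|\nabla F\|_{\rm F}^4)^{1/2}.$$
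So $\mathbb EF^4=O(n^{-2})$, and $F\to0$ almost surely by Borel–Cantelli. This proves the proposition for all polynomials on one event of probability one. By (5) the spectra stay in a compact interval, so Weierstrass approximation extends it to all continuous $g$. □

### A.4 Counting the Outliers

*Proof of Proposition 3.4.* Fix $b>\lambda_+$ different from every $\hat\lambda_h$. Let $Q=\mathbf 1_{(b,\infty)}(C)$ and $S=\{h\le r_+:\hat\lambda_h>b\}$. No $\mu_h$ has mass near $b$. Bounding the indicator above and below by continuous functions that agree with it away from $b$, Prop. 3.3 gives
$$U^\top QU\to\operatorname{diag}(q_h\mathbf 1_{h\in S}). \tag{9}$$
Hence $\operatorname{rank}Q\ge|S|$ for large $n$.

Suppose $\operatorname{rank}Q>|S|$ for infinitely many $n$. For those $n$, choose a unit vector $v\in\operatorname{range}Q$ orthogonal to all $u_h$ with $h\in S$. For $h\notin S$, (9) gives $|\langle v,u_h\rangle|\le\|Qu_h\|\to0$. By (5),
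$$b\le v^\top Cv\le(\lambda_++o(1))\Big(1+\sum_h\rho_h\langle v,u_h\rangle^2\Big)\to\lambda_+,$$
a contradiction. So exactly $|S|$ eigenvalues exceed $b$ for large $n$.

On $[\sqrt\gamma,\infty)$, the function $\rho\mapsto\hat\lambda$ increases strictly from $\lambda_+$. Varying $b$ therefore gives $\lambda_h\to\hat\lambda_h$ for $h\le r_+$ and $\limsup\lambda_{r_++1}\le\lambda_+$. For fixed $j$, the trace limit in Prop. 3.3 gives $\liminf\lambda_j\ge\lambda_+$, since $\lambda_+$ is in the support of $\mu_{\rm MP}$.

Subtracting (9) at two values of $b$ just below and just above $\hat\lambda_h$ gives the overlap $q_h$. Taking $b$ just above $\lambda_+$ gives the vanishing overlaps of subcritical features. □

## B FROM THE SPECTRUM TO THE RISK

What remains is the usual bias–variance calculation, which proceeds as in the SCT paper. We restore the scale $\sigma$.

*Proof of Theorem 2.2.* **(a)** By Prop. 3.4 and the step-size condition, $\lambda_+$ and all supercritical $\hat\lambda_h$ lie in $[0,1/\eta]$, where $k_t$ is strictly increasing. The eigenvalue and overlap claims thus follow from Prop. 3.4. The gradient-flow gap $e^{-\tau\lambda_+}-e^{-\tau\hat\lambda_h}$ is largest at $\tau\lambda_+=\log R_h/(R_h-1)$. Its value there is $D(R_h)\le1-R_h^{-1}$, which vanishes as $R_h\downarrow1$. For subcritical $h$, the measure $\mu_h$ is supported in $[0,\lambda_+]$, so $u_h^\top\kappa_tu_h\to\langle k_t\rangle_h\le k_t(\lambda_+)$.

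**(b)** Write $Y=W^*X+\Xi$ and $H=X^\top C^+s(C)/P$. Since $s(0)=0$,
$$\widehat Ws(C)=W^*s(C)+\Xi H,\qquad H^\top H=s(C)^2C^+/P .$$
A fixed matrix $W$ has risk $\operatorname{tr}\Sigma_\xi+\operatorname{tr}((W-W^*)\Sigma(W-W^*)^\top)$. Averaging with $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^\top\Xi=\operatorname{tr}(\Sigma_\xi)\mathbb I$ gives the exact formula.

Put $f=1-s$, $w=[w_1,\dots,w_r]$ and $G=U^\top f(C)U$. Then
$$\mathcal B_n=\sigma^2\operatorname{tr}\Big(w\big[U^\top f(C)^2U+G\operatorname{diag}(\rho_h)G\big]w^\top\Big),$$
which tends to $\mathcal B$ by Prop. 3.3.

For the variance, $\gamma\ne1$ makes $g(\lambda)=s(\lambda)^2/\max(\lambda,\lambda_-/2)$ bounded and continuous. By (5), $g(C)=s(C)^2C^+$ for large $n$. Since
$$\tfrac1P\operatorname{tr}(\Sigma g(C))=\tfrac{\sigma^2}P\operatorname{tr}g(C)+O(1/P),$$
Prop. 3.3 gives $\mathcal V_n\to\mathcal V$.

**(c)** The measure $\nu_h$ has mass $1-q_h$, and $1-\delta\le f\le1$ on its support. If $q_h>0$, then $0\le f(\hat\lambda_h)\le\varepsilon$. So for $i=1,2$,
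$$(1-\delta)^i(1-q_h)\le\langle f^i\rangle_h\le1-q_h+q_h\varepsilon\le1 .$$
Squaring is $2$-Lipschitz on $[0,1]$, so $\langle f\rangle_h^2\le(1-q_h)^2+2q_h\varepsilon$. Inserting these bounds in $\mathcal B$ gives both bias estimates. The variance estimates follow from (7), rescaled by $\sigma^2$, using $s^2/\lambda\le\delta^2/\lambda$ and $s^2/\lambda\le c^2\lambda$ respectively. Bernoulli's inequality gives $k_t(\lambda)\le\eta t\lambda$.

**(d)** As $t\to\infty$, $k_t\to\mathbf 1_{(0,\infty)}$ pointwise. Hence $W_t\to\widehat W=YX^+$, the minimum-norm least-squares solution. Since $X$ has full rank, this is the unique least-squares solution when $n<P$, and it interpolates when $n>P$.

The gain $s_\infty(\lambda)=\min(1,2\lambda/\lambda_-)$ equals $\mathbf 1_{(0,\infty)}$ on the supports of $\mu_{\rm MP}$ and all $\mu_h$. By (5) it does so on the spectrum of $C$ for large $n$, and then $\mathcal R(k_t)\to\mathcal R(s_\infty)$. Apply (b) to $s_\infty$. Lemma 3.2 gives $\langle1-s_\infty\rangle_h=\langle(1-s_\infty)^2\rangle_h=\pi_h$, and (7) gives $\mathcal V=\mathcal V_\infty$. For the other order of limits, use dominated convergence in $\mathcal B$ and $\mathcal V$.

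**(e)** Take $t=\lceil\log(1/\varepsilon)/(\eta\sigma^2)\rceil$. Since $\hat\lambda_h\ge\sigma^2$, we have $1-k_t(\hat\lambda_h)\le e^{-\eta t\sigma^2}\le\varepsilon$. So (c) applies with $\delta=k_t(\lambda_+)$ and $c=\eta t$. The resulting bound stays bounded as $\gamma\to1$, because $t$ is fixed and $q_h\in[0,1]$.

In that limit $\lambda_+\to4\sigma^2$ and $\hat\lambda_r\to\sigma^2(2+\rho_r+1/\rho_r)$. For $\rho_r>1$ the latter lies in $(4\sigma^2,1/\eta]$, so the gap has a positive limit. The lower bound $\mathcal V_\infty$ and its divergence follow from (d) and the formula in (c). Finally, a feature with $q_h=0$ contributes $\sigma^2(1+\rho_h)\|w_h\|^2$ to $\mathcal B_*$, which is its contribution to the risk of $W=0$. □
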